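# Approximation thresholds for weighted full matching and related designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The network flow algorithm of Hansen and Klopfer finds a full match of least net discrepancy. Standard bounds on the bias of a matched estimate involve a different criterion, due to Rosenbaum, in which each matched set's mean discrepancy is weighted according to its composition. For these criteria the flow algorithm is only approximately optimal: within a factor of 2 for the average treatment effect and, with at most $U$ controls per set, within a factor of $U$ for the effect on the treated.

This paper determines how far those worst-case factors can be improved in polynomial time, for arbitrary discrepancy matrices with forbidden pairs and assuming $\mathrm{P}\ne\mathrm{NP}$. In unrestricted full matching, the flow algorithm's factor is exactly the best possible whenever the weight per pair is monotone in the size of the set. In particular, 2 cannot be lowered. Nor can $U$, if any number of treated units may share a control. If instead each treated unit must have between $L$ and $U$ controls of its own, a new algorithm reduces the factor for the effect on the treated from $U/L$ to $(1+o(1))\ln(U/L)$, as $U/L\to\infty$. This too is best possible, including the leading constant.

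Key words: approximation algorithm, hardness of approximation, matching with multiple controls, minimum cost flow, observational study, subclassification

## 1 Introduction

A full matching divides treated units $T$ and controls $C$ into sets, each with either one treated unit and one or more controls, or one control and several treated units. The word "optimal" is attached to it in two senses. Rosenbaum (1991) judged subclassifications by a weighted sum of within-set mean discrepancies, and showed that under conditions on the weights some full matching is best. Hansen and Klopfer (2006) showed how to compute a full matching of least *net discrepancy*, the unweighted sum of all within-set treatment-control discrepancies, subject to restrictions on the sets' compositions.

The two criteria agree when a set with $a$ treated units and $b$ controls has weight $ab$. Matched estimates generally use other weights. This paper asks how much an efficient algorithm can gain by attending to the difference.

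### 1.1 Why weight the matched sets?

Suppose that there is no unmeasured confounding, and that the expected responses of units $t$ and $c$, under either condition, differ by at most their discrepancy $M[t,c]$. To estimate the effect on the treated, one averages the within-set contrasts with weights $a$. The bias is then at most the average of the sets' mean discrepancies, with the same weights $a$. For the average treatment effect, the same holds with weights $a+b$.

Table 1 shows that this can matter. Treated units A and B have covariate values 0 and 1. One control has value $-100$ and four have value 1. Discrepancies are absolute differences.

*Table 1: Two full matches of the same seven units.*

| Controls of A | Controls of B | Net discrepancy | Sum of mean discrepancies |
|---|---|---|---|
| $-100$ | $1,1,1,1$ | **100** | 100 |
| $-100,1,1,1$ | $1$ | 103 | **25.75** |

Each match consists of a pair and a 1:4 set, so no restriction on composition distinguishes them. The flow algorithm selects the first. Yet the weighted difference in covariate means is 50 in the first and about 12 in the second. With $U$ controls in place of four, and a more distant outlier, the ratio between the entries of the last column approaches $U$.

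### 1.2 Can another algorithm do better?

Table 1 concerns a single algorithm, and its defect is easy to repair by hand. Whether such defects can always be repaired depends on whether *many-one matches*, in which several treated units share a control, are permitted. Table 2 summarizes the answers.

*Table 2: Worst-case approximation factors, for arbitrary discrepancy matrices. The lower bound in the third row assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$; the others assume $\mathrm{P}\neq\mathrm{NP}$.*

| Weight | Controls per set | Treated per set | Flow algorithm | Best in polynomial time |
|---|---|---|---|---|
| $a+b$ | any number | any number | $2$ | $2$ |
| $a$ | at most $U$ | any number | $U$ | $U$ |
| $a$ | at most $U$ | at most $U$ | $U$ | $\Theta(U)$ |
| $a$ | $L$ to $U$ | one | $U/L$ | $(1+o(1))\ln(U/L)$ |

Section 2 states the results. Section 3 treats problems that permit many-one matches, and Section 4 those that forbid them.

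## 2 Weighted criteria among optimal matching problems

### 2.1 Setting and results

The entries of $M$ are nonnegative rationals or $\infty$. If $M[t,c]=\infty$, then $t$ and $c$ may not be in the same set. A set with $a$ treated units and $b$ controls has *shape* $a{:}b$. Restrictions are given by $(L,U,V)$, and are of two kinds.

- If $V=1$, the permitted shapes are $1{:}k$ for $L\le k\le U$.
- If $V\ge2$, then $L=1$, and the permitted shapes are $1{:}k$ for $k\le U$ and $k{:}1$ for $k\le V$.

Either of $U$ and $V$ may be infinite. In the syntax of OPTMATCH, `max.controls` is $U$ and `min.controls` is $L/V$. Unless otherwise stated, every unit is to be matched.

Given a positive weight function $w$ on shapes, the *weighted discrepancy* of a full matching $f$ is

$$
\Delta(f)=\sum_{\text{sets }s}\varphi(a_s,b_s)\sum_{t,c\in s}M[t,c],
\qquad \varphi(a,b)=\frac{w(a,b)}{ab}.
$$

Let $\kappa=\sup\varphi/\inf\varphi$, taken over the permitted shapes. Since $\Delta$ lies between $\inf\varphi$ and $\sup\varphi$ times the net discrepancy, a matching of least net discrepancy has $\Delta$ within a factor $\kappa$ of least possible. This is the flow algorithm's guarantee. It is elementary, and no novelty is claimed for it.

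A *$\rho$-approximation* is a polynomial-time algorithm that returns, for every feasible problem, a matching that meets the restrictions and has $\Delta\le\rho\min\Delta$. For fixed $w$ and $(L,U,V)$, the *threshold* is the infimum of the constants $\rho$ for which one exists, or $\infty$ if there are none.

**Theorem 1** *Assume $\mathrm{P}\ne\mathrm{NP}$.*

*(a) Let $U=V=\infty$. If $\varphi(1,k)$ and $\varphi(k,1)$ are both nonincreasing in $k$, or both nondecreasing, then the threshold is exactly $\kappa$. In particular, it is 2 for $w=a+b$.*

*(b) Let $w=a$ and $V=\infty$. For each finite $U$ the threshold is exactly $U$. For $U=\infty$ and any $\epsilon>0$ there is no $|C|^{1-\epsilon}$-approximation, whereas the flow algorithm is a $|C|$-approximation.*

Among the criteria in (a), then, only multiples of net discrepancy can be minimized exactly in polynomial time.

**Theorem 2** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $U,V\ge2$ be finite. For $w=a$ the threshold is at least $\gamma\min(U,V)$, where $\gamma>0$ is an absolute constant. For $w=a+b$ and $U=V$ it is at least $2-O(U^{-1/2})$.*

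**Theorem 3** *Let $w=a$, $V=1$ and $U<\infty$, so that $\kappa=U/L$. As $\kappa\to\infty$, the following hold uniformly in $L$.*

*(a) If $\mathrm{P}\ne\mathrm{NP}$, the threshold is at least $\ln\kappa-O(\ln\ln\kappa)$.*

*(b) There is a deterministic $(1+o(1))\ln\kappa$-approximation. It takes $L$ and $U$ as input, and it also applies when exactly $n_c\le|C|$ controls are to be matched.*

### 2.2 A word on earlier work

Besides the two papers already discussed, the closest work is that of Zhang, Mackay and Baiocchi (2020). They carry Rosenbaum's criterion over to nonbipartite full matching, and minimize it exactly when a set's weight is its size minus one. That is the counterpart of net discrepancy. Sävje, Higgins and Sekhon (2017) distinguish the weighted and net criteria, and give a 4-approximation for a third, the largest within-set distance in a metric.

Hardness has also arisen from enlarging the design, with a second comparison group (Karmakar, Small and Rosenbaum 2019) or with fine balance on several covariates (Hochbaum, Levin and Rao 2020). Here the feasible matchings are just those of Hansen and Klopfer. We know of no earlier approximation lower bound for weighted discrepancy over these matchings, nor of a guarantee better than $\kappa$ in any row of Table 2.

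The lower bounds use three published results.

- **Independent set** (Håstad 1999; Zuckerman 2007). Unless $\mathrm{P}=\mathrm{NP}$, a largest independent set in an $n$-vertex graph cannot be approximated within $n^{1-\epsilon}$ in polynomial time, for any $\epsilon>0$.
- **Set packing** (Lee, Svensson and Thiery 2024, Theorem 1.1). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all large $V$ a largest disjoint subfamily of a family of $V$-element sets cannot be approximated within $V/13$ in polynomial time.
- **Set cover** (Trevisan 2001). Unless $\mathrm{P}=\mathrm{NP}$, a smallest cover by given sets of size at most $B$ cannot be approximated within $\ln B-O(\ln\ln B)$ in polynomial time.

## 3 Problems that permit many-one matches

### 3.1 Spare controls

The better match in Table 1 dilutes a poor control with good ones taken from elsewhere. When treated units may share controls, finding controls that can be spared is itself a hard problem.

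Consider a bipartite graph on $T_0\cup C_0$. Call $X\subseteq C_0$ *spare* if each member of $T_0$ can be assigned to a neighbor in $C_0\setminus X$, with at most $V$ assigned to any one neighbor. Subsets of spare sets are spare. We consider only graphs that come with a spare singleton.

**Lemma 1** *Let $L=1$, let $2\le k\le U$, and suppose that*

$$
\eta:=1-\rho\,\varphi(1,k)/\varphi(1,1)>0.
$$

*If $\Delta$ has a $\rho$-approximation, then a largest spare set can be approximated within $2k/\eta$ in polynomial time.*

*Proof.* For $m=1,\dots,|C_0|$, form a matching problem as follows. Pairs not mentioned are forbidden.

1. The members of $T_0$ are treated units and those of $C_0$ are controls. Neighbors have discrepancy 0.
2. For each $c\in C_0$, add a treated unit $t_c$ and a control $c'$, with $M[t_c,c]=M[t_c,c']=0$.
3. For $i=1,\dots,m$, add a treated unit $t_i$ and a control $p_i$, called a *probe*. Put $M[t_i,p_i]=1$, and $M[t_i,c]=0$ for all $c\in C_0$.

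Suppose $X$ is spare and $|X|=m(k-1)$. Match each $t_i$ to $p_i$ and to $k-1$ members of $X$. Match $T_0$ into $C_0\setminus X$ as in the definition of spare. Match each $t_c$ to $c'$, and also to $c$ if $c$ is still unused. The result meets the restrictions and has $\Delta=m\varphi(1,k)$. The same construction with $X$ empty shows that the problem is feasible for every $m$.

Conversely, let $f$ be any matching that meets the restrictions. The set containing $p_i$ has $t_i$ as its only treated unit. Let $X_f$ consist of the members of $C_0$ in these $m$ sets. Every member of $T_0$ shares a set with a neighbor outside $X_f$, and no set has more than $V$ treated units, so $X_f$ is spare. At least $m-|X_f|$ probes lie in pairs, so

$$
\Delta(f)\ge(m-|X_f|)\,\varphi(1,1).
$$

Run the approximation for every $m$, and return the largest of the sets $X_f$ and the given singleton. Let $\nu$ be the largest size of a spare set. If $\nu<k-1$, the singleton suffices. Otherwise take $m=\lfloor\nu/(k-1)\rfloor\ge\nu/(2k)$. For this $m$ we have $\Delta(f)\le\rho m\varphi(1,k)$, and hence $|X_f|\ge\eta m\ge\eta\nu/(2k)$. □

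### 3.2 No limit on the sharing of controls

*Proof of Theorem 1.* The upper bounds are those of the flow algorithm. For the lower bounds, take an $n$-vertex graph whose largest independent set has size $\alpha$. Let $C_0$ be its vertices and $T_0$ its edges, each edge being a neighbor of its two ends. As $V=\infty$, the spare sets are exactly the independent sets.

Suppose in (a) that $\varphi$ is nonincreasing and $1\le\rho<\kappa$. Exchanging the roles of the two groups if necessary, there is a $k\ge2$ with $\rho\varphi(1,k)<\varphi(1,1)$. Lemma 1 turns a $\rho$-approximation into a constant-factor approximation for independent set, so none exists.

In (b), $\varphi(1,k)=1/k$ and $\varphi(k,1)=1$. The case $U=1$ is trivial, and for finite $U\geq 2$ the same argument applies with $k=U$. For $U=\infty$, use the construction of Lemma 1 with $m=1$. Then

$$
|C|=2n+1,\qquad \Delta(f)=\frac1{1+|X_f|},\qquad \min\Delta=\frac1{1+\alpha}.
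$$

A $|C|^{1-\epsilon}$-approximation would therefore approximate independent set within $2(2n+1)^{1-\epsilon}$. This is less than $n^{1-\epsilon/2}$ for large $n$.

It remains to treat nondecreasing $\varphi$ in (a). Given $1\le\rho<\kappa$, we may suppose that $\varphi(1,k)>\rho\varphi(1,1)$ for some $k\ge2$. We may also suppose that the graph has no isolated vertices. This time let the vertices be the treated units. Give each edge $2k$ controls, at discrepancy 0 from its ends and forbidden to other vertices. Add $m$ probe controls at discrepancy 1 from every vertex. The problem is feasible for every $m$.

When $m=\alpha$, pair the probes with a largest independent set, and divide each edge's controls equally among its ends outside that set. This gives $\Delta=m\varphi(1,1)$.

Now take any full matching, and call a set *large* if it has at least $k$ controls. Every edge has an end in a large set, since its $2k$ controls lie in at most two sets. The vertices outside large sets therefore form an independent set $X$. There are at most $|X|$ sets that are not large, so at least $m-k|X|$ probes lie in large sets. Each of these contributes at least $\varphi(1,k)$ to $\Delta$. For $m=\alpha$, a $\rho$-approximation thus yields

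$$
|X|\ge\frac{\alpha}{k}\left(1-\frac{\rho\,\varphi(1,1)}{\varphi(1,k)}\right).
$$

Trying each $m\le n$ again approximates independent set within a constant factor. □

### 3.3 A finite limit on the sharing of controls

*Proof of Theorem 2.* Take a family of $V$-element sets. Let $C_0$ have a member $c_A$ for each set $A$, and a member $c_e$ for each element $e$. For each incidence $e\in A$, put in $T_0$ a unit whose neighbors are $c_A$ and $c_e$. For each $e$, add $V-1$ units whose only neighbor is $c_e$.

No spare set contains any $c_e$. Sparing $c_A$ uses the one remaining place at $c_e$, for each $e\in A$, while an unspared $c_A$ can take all $V$ of its neighbors. So spare sets correspond exactly to disjoint subfamilies.

For large $V$, Lemma 1 and the hardness of set packing rule out $\eta\ge26k/V$. Every $\rho$-approximation therefore satisfies

$$
\rho\ge\left(1-\frac{26k}{V}\right)\frac{\varphi(1,1)}{\varphi(1,k)},\qquad 2\le k\le U.
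$$

For $w=a$, take $k=\min(U,\lfloor V/52\rfloor)$ to get $\rho\ge k/2$. The remaining, bounded, values of $V$ are covered by $\rho\ge1$ and the choice of $\gamma$. For $w=a+b$, the last fraction is $2/(1+1/k)$; take $k=\lceil\sqrt U\rceil$. □

## 4 Problems that forbid many-one matches

From here on $w=a$ and $V=1$. Thus $\Delta$ is the sum, over treated units, of each one's mean discrepancy from its controls.

### 4.1 A logarithmic lower bound

*Proof of Theorem 3(a).* Put $q=\lceil\ln\kappa\rceil$ and $B=\lfloor(\kappa-1)/q\rfloor$, and take a set cover problem with sets of size at most $B$. Make each set a treated unit, with $L$ private controls at discrepancy 0. Represent each element by $qL$ controls, at discrepancy 1 from the sets containing it. Forbid all other pairs. The restrictions hold automatically, because $L(1+qB)\le U$.

A treated unit with $j$ element controls contributes $j/(j+L)$ to $\Delta$. In particular, $\min\Delta$ is at most the size of a smallest cover.

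The contribution is concave in $j$, and a concave function on a simplex attains its minimum at a vertex. Given any matching, we may therefore take the elements in turn and move all of an element's controls to a single set, without increasing $\Delta$. The sets that then have element controls form a cover, and each contributes at least $q/(q+1)$.

A $\rho$-approximation thus approximates set cover within $\rho(1+1/q)$. By Trevisan's theorem, $\rho\ge\ln\kappa-O(\ln\ln\kappa)$. □

### 4.2 Allotments and placements

A good matching must find a place for every control, and must supply enough close controls to dilute the poor ones. The algorithm keeps a separate object for each task and merges the two at the end.

We allow $L$ and $U$ to depend on $t$, with $U/L\le\kappa$ for each $t$, and we suppress the subscript. This disposes of $n_c<|C|$: add a treated unit at discrepancy 0 from every control, with $L=U=|C|-n_c$. We may also assume $U\le|C|$.

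For a nonnegative matrix $x$ supported on the permitted pairs, write

$$
n_t(x)=\sum_c x(t,c),\qquad s_t(x)=\sum_c x(t,c)M[t,c].
$$

Call $x$ an *allotment* if its column sums are at most 1 and $L\le n_t(x)\le U$ for all $t$. For an allotment, put $\Delta(x)=\sum_t s_t(x)/n_t(x)$. Call a 0–1 matrix $z$ a *placement* if its column sums equal 1 and $n_t(z)\le U$ for all $t$. A matching is a matrix that is both.

The next lemma is a form of the exchange argument of Mendelsohn and Dulmage (1958).

**Lemma 2** *From an integral allotment $x$ and a placement $z$, one can compute a matching $y\le x+z$ in which each $t$ either keeps all its controls from $x$ or has $U$ controls. In particular,*

$$
\Delta(y)\le\Delta(x)+\sum_t s_t(z)/n_t(x).\tag{1}
$$

*Proof.* Start from $x$. While some control is unassigned, give it to its partner $t$ under $z$. If $t$ then has $U+1$ controls, release one that $z$ does not assign to $t$. Each step adds a pair of $z$, and no such pair is ever removed, so there are at most $|C|$ steps. A unit that releases a control has $U$ controls from then on. Hence $n_t(y)\ge n_t(x)\ge L$, and (1) follows. □

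**Lemma 3** *From an allotment $x$ one can compute an integral allotment $x'$ with $n_t(x')=\lfloor n_t(x)\rfloor\ge n_t(x)/2$ and $\Delta(x')\le\Delta(x)$.*

*Proof.* Reduce each row's sum to $\lfloor n_t(x)\rfloor\ge L$, removing mass from its largest discrepancies first. This does not raise the row's mean discrepancy. Among allotments with these row sums, $\Delta$ is linear. Minimizing it is a min-cost flow problem with integer capacities, which has an integral solution. □

### 4.3 Weighted matching as a sequence of flow problems

Fix $0<\delta\le1/5$ and a positive $D\ge\min\Delta$, and put $\theta=1/\{(1-\delta)(1-4\delta)\}$. Say that an integral allotment $x$ and a placement $z$ form a *pair of order $R$* if

$$
\sum_t s_t(z)/n_t(x)\le RD\qquad\text{and}\qquad\sum_t s_t(z)/U\le D/\delta .
$$

By (1), such a pair yields a matching with $\Delta\le\Delta(x)+RD$. The main step lowers the order from $R$ to a multiple of $1+\ln R$.

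**Lemma 4** *From a pair $(x,z)$ of order $R\ge1$ one can compute a pair $(x',z')$ of order $96(1+\ln R)/\delta^4$ such that*

$$
\Delta(x')\le\Delta(x)+\{\theta(1+\ln R)+2/\delta^2\}D .
$$

*The time required is polynomial in the size of the input, $1/\delta$ and $\ln R$.*

The construction and its verification are given in the Appendix. Two applications of it suffice.

*Proof of Theorem 3(b).* Solve two flow problems. The first finds a matching $z^0$ minimizing $\sum_t s_t/U$; call the minimum $E$. The second finds an integral allotment $\beta$ minimizing $\Delta$ subject to $n_t=L$ for all $t$. Keeping only the $L$ closest controls in each set of an optimal matching shows that

$$
\Delta(\beta)\le\min\Delta.\tag{2}
$$

Also $E\le\min\Delta\le\Delta(z^0)\le\kappa E$. If $E=0$, return $z^0$. Otherwise, one of the first $O(1+\delta^{-1}\ln\kappa)$ numbers $D=(1+\delta)^iE$, $i\ge0$, satisfies

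$$
\min\Delta\le D\le(1+\delta)\min\Delta.
$$

Try them all, abandon any run that exceeds the time bound of Lemma 4, and keep the best matching found.

For the correct $D$, the pair $(\beta,z^0)$ has order $\kappa$. Two applications of Lemma 4 give pairs of orders

$$
R_1=96(1+\ln\kappa)/\delta^4,\qquad R_2=96(1+\ln R_1)/\delta^4 .
$$

Lemma 2 then gives a matching $y$ with

$$
\frac{\Delta(y)}{\min\Delta}\le(1+\delta)\left\{1+\theta(2+\ln\kappa+\ln R_1)+\frac4{\delta^2}+R_2\right\}.
$$

With $1/\delta=\lceil5+(\ln\kappa)^{1/5}\rceil$, the right side is $\ln\kappa+O\{(\ln\kappa)^{4/5}\ln\ln\kappa\}$. □

## 5 Practical considerations

### 5.1 Calipers and distances

All of the hard problems above can be described as matching within calipers. In each, the finite discrepancies are absolute differences on one binary covariate. To produce the forbidden pairs, add a covariate for each treated unit $t$. Let it equal $-1$ at $t$, $1$ at the controls forbidden to $t$, and 0 elsewhere, and give it a caliper of one.

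For unrestricted full matching with $w=a$ or $w=a+b$, *exact* minimization remains NP-hard for Euclidean distances with no forbidden pairs. To see this, replace $\infty$ by a number $\Lambda$ large enough to keep those pairs out of any optimal matching. Then add a constant $K$ to every discrepancy. Since the sets' weights have a fixed total, every value of $\Delta$ shifts by the same amount. Put the within-group distances equal to $K$. With $n$ units in all and $K\ge3n\Lambda$, the squared distances differ from $K^2$ by at most $3K\Lambda\le K^2/n$. The centered Gram matrix is therefore positive semidefinite, and the distances are Euclidean.

The shift does not preserve approximation factors. The thresholds for metric discrepancies without calipers are not determined here.

### 5.2 What the thresholds do and do not say

The results concern the worst case, and they leave room for improving particular matches, as in Table 1. The lower-order terms in Theorem 3(b) are large. Its algorithm identifies the threshold, and is not proposed for the small values of $U/L$ common in applications. Finally, for $w=a$ and $2\le V\ll U$, a gap remains between the lower bound of Theorem 2 and the flow algorithm's factor $U$.

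## A Proof of Lemma 4

The construction proceeds in rounds. In each round, some treated units earn the right to take controls at a discount, by showing that they can simultaneously be allotted many close controls. The rounds' allotments are averaged at the end.

The comparison of cost with gain follows greedy submodular covering (Wolsey 1982). The device of accepting an offer that may later be displaced is adapted from streaming algorithms for submodular matching (Chakrabarti and Kale 2015; Levin and Wajc 2021).

We use one theorem of Shapley (1962). In an edge-weighted bipartite graph, let $v(Y)$ be the largest weight of a set of disjoint edges whose left ends lie in $Y$. Then $v$ is submodular: its increments can only decrease as $Y$ grows.

### A.1 Starting values

Apply Lemma 2 to $\beta$ and $z$, obtaining a matching $y$. By (2) and the definition of order,

$$
\sum_t s_t(y)/n_t(x)\le(R+1)D,\qquad\sum_t s_t(y)/U\le(1+1/\delta)D .
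$$

Initially, call $t$ *heavy* if $n_t(y)>\delta U$, and *light* otherwise. A light unit keeps in $y$ all its controls from $\beta$. So the matrix $x_0$ that agrees with $y$ on heavy rows and with $\beta$ on light rows is an allotment, and

$$
\Delta(x_0)\le(1+1/\delta+1/\delta^2)D.\tag{3}
$$

Each treated unit will own *slots*. A slot holds at most one control and has a *divisor* $q$. Putting $c$ into such a slot of $t$ costs $M[t,c]/q$. Give each heavy unit $U$ slots with divisor $U$, and each light unit $n_t(y)$ slots with divisor $n_t(x)$.

Let $\Psi$ be the least cost of putting all controls into slots. Initially $\Psi\le(R+1)D$. At the start of every round, each light unit will have at most $2\delta U$ slots, all with divisors at most $U$.

### A.2 One round

If $\Psi\le D/\delta$, stop. Otherwise let $\Psi$ denote its value at the start of the round, and put $\mu=\delta\Psi/(4D)$.

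An *offer* is a triple $(t,k,r)$, where $t$ is light, $k$ is an integer in $[L,U]$, and $r$ is a finite entry in row $t$ of $M$. It supplies $t$ with $\lceil(1-2\delta)k\rceil$ new slots of divisor $k$. For a set $S$ of offers, let $\Psi(S)$ be the least cost of putting all controls into slots when these are added.

A second, separate assignment problem puts distinct controls into *seats*.

- Every treated unit has $L$ *base seats*, which must be filled. Filling one with $c$ costs $\mu M[t,c]/L$.
- An offer $(t,k,r)$ brings $\max(0,\lceil\delta k\rceil-L)$ further seats. Each may be filled at no cost by a control with $M[t,c]\le r$, or left empty at a penalty specified below.

Let $H(S)$ be the least total of costs and penalties. By (2), $H(\emptyset)\le\mu D$.

For fixed penalties, $S\subseteq S'$ and $o\notin S'$, Shapley's theorem gives

$$
\begin{aligned}
\Psi(S)-\Psi(S+o)&\ge\Psi(S')-\Psi(S'+o)\ge0,\\
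H(S+o)-H(S)&\le H(S'+o)-H(S').
\end{aligned}\tag{4}
$$

For the first line, take the slots as left vertices, with edge weights equal to a large constant minus the cost. For the second, take the seats as left vertices. Weight the edges of base seats in the same way, and the edges of each other seat by its penalty. Then $H(S)$ is a constant, plus the sum of the penalties on all seats of $S$, minus $v$.

Start with $S$ empty, and visit each light unit $t$ once. For every offer $o=(t,k,r)$, compute its *gain* $g=\Psi(S)-\Psi(S+o)$. Fix its penalties by dividing $2g$ equally among its seats, if it has any. Call the offer *acceptable* if

$$
\text{(i)}\quad r\le\theta gD/\Psi\qquad\text{and}\qquad\text{(ii)}\quad H(S+o)-H(S)\le g/2 .
$$

If $t$ has acceptable offers, add one of largest gain to $S$.

From now on $S$ is the final set, and $G=\Psi-\Psi(S)$ is the sum of its gains. Take an optimal seating for $S$. An offer in $S$ *fails* if more than half of its seats are empty; otherwise it *succeeds*. In round $i$, let $x_i$ consist of the occupants of the base seats and of the seats of successful offers. This is an allotment, since each $t$ has at most one offer and $\max(L,\lceil\delta k\rceil)\le U$. Moreover,

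$$
n_t(x_i)\ge\delta k/2\quad\text{for each successful offer }(t,k,r).\tag{5}
$$

Add the slots of the successful offers permanently. No unit now has more than $\lfloor2\delta U\rfloor+\lceil(1-2\delta)U\rceil=U$ slots. Any light unit with more than $2\delta U$ slots becomes heavy, and its slots are replaced by $U$ slots of divisor $U$. The replacement cannot raise the least cost. Call the resulting least cost $\Psi'$.

### A.3 Each round makes progress

We first show that

$$
G\ge\delta\Psi/12.\tag{6}
$$

Fix an optimal matching, in which $t$ has $k_t$ controls with mean discrepancy $d_t$. Thus $\sum_t d_t\le D$. Let $r_t$ be the $\lceil\delta k_t\rceil$-th smallest of those $k_t$ discrepancies. More than $(1-\delta)k_t$ of them are at least $r_t$, so $r_t\le d_t/(1-\delta)$.

For each unit $t$ that was light at the start of the round, let $o_t=(t,k_t,r_t)$. Let its gain $g_t$ and its penalties be those computed when $t$ was visited. Let $S^*$ be the set of these offers.

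Consider the fractional slot assignment that gives weight $2\delta$ to the assignment attaining $\Psi$, and weight $1-2\delta$ to the optimal matching. In the latter part, put a heavy unit's controls in distinct slots, and spread a light unit's controls evenly over the slots of $o_t$. No slot receives more than one unit of mass. The optimal matching's controls for $t$ occupy slots with divisors at least $k_t$. By integrality of the assignment problem,

$$
\Psi(S^*)\le2\delta\Psi+D\le3\delta\Psi.
$$

With (4), this gives

$$
\sum_t g_t\ge\Psi(S)-\Psi(S\cup S^*)\ge(1-3\delta)\Psi-G.\tag{7}
$$

We bound the same sum from above, in three parts.

1. The acceptable $o_t$ have total gain at most $G$, since for each of them an offer of at least that gain was chosen.

2. Those violating (i) have total gain at most $\Psi\sum_t r_t/(\theta D)\le(1-4\delta)\Psi$.

3. Let $S^\circ$ be the set of those violating (ii). By (4), their total gain is at most $2\{H(S\cup S^\circ)-H(S)\}$. To bound $H(S\cup S^\circ)$, fill each unit's base seats with its $L$ closest controls in the optimal matching, at total cost at most $\mu D$. Fill the seats of each $o_t\in S^\circ$ with the next closest, which lie within $r_t$. Leave all seats of $S$ empty, at penalty at most $2G$. Since $H(S)\ge0$, the total gain in this part is at most $2(\mu D+2G)=\delta\Psi/2+4G$.

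Comparison with (7) gives $\delta\Psi/2\le6G$, which is (6).

Next, summing (ii) over $S$ gives

$$
H(S)\le H(\emptyset)+G/2.\tag{8}
$$

The base seats cost at least $H(\emptyset)$, so the penalties paid total at most $G/2$. A failed offer pays at least its gain. The successful offers therefore have total gain $G'\ge G/2$. By (4), deleting the failed offers does not reduce the gains of the others, and so

$$
\Psi-\Psi'\ge G'\ge\delta\Psi/24.\tag{9}
$$

Finally, let $b_{ti}$ be the total discrepancy of the occupants of $t$'s base seats in round $i$. By (8), $\mu\sum_t b_{ti}/L\le\mu D+\Psi/2$. That is,

$$
\sum_t b_{ti}/L\le(1+2/\delta)D.\tag{10}
$$

### A.4 Averaging the rounds

The first round starts with $\Psi\le2RD$, and the last starts with $\Psi>5D$. Between those two moments, $\Psi$ falls by a factor less than $R$. By (9), the number $N$ of rounds satisfies

$$
N\le1+(24/\delta)\ln R .
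$$

Each round solves polynomially many assignment problems, which proves the time bound.

By (i) and (9), the values $r$ of one round's successful offers total at most $\theta D(\Psi-\Psi')/\Psi$. Bound $(\Psi-\Psi')/\Psi$ by 1 in the last round, and by $\ln(\Psi/\Psi')$ in the others. Over all rounds,

$$
\sum_{\text{successful offers}}r\le\theta(1+\ln R)D.\tag{11}
$$

Let $\bar x=(x+x_0+x_1+\dots+x_N)/(N+2)$, which is an allotment, and put $P_t=(N+2)\,n_t(\bar x)$. Then

$$
\Delta(\bar x)=\sum_t\frac{s_t(x)+s_t(x_0)+\dots+s_t(x_N)}{P_t}.
$$

The terms from $x$ and $x_0$ contribute at most $\Delta(x)+\Delta(x_0)$. Since $P_t\ge NL$, the base seats of all rounds together contribute at most $(1+2/\delta)D$, by (10). The seats of a successful offer $(t,k,r)$ contribute at most $r$, since at most $P_t$ of them are filled. With (3) and (11),

$$
\Delta(\bar x)\le\Delta(x)+\{\theta(1+\ln R)+2+3/\delta+1/\delta^2\}D .
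$$

Let $x'$ be the rounding of $\bar x$ given by Lemma 3. As $2+3/\delta\le1/\delta^2$ for $\delta\le1/5$, it satisfies the required bound on $\Delta(x')$.

Let $z'$ be the placement given by the final optimal slot assignment. That assignment costs at most $D/\delta$, and all divisors are at most $U$, so $\sum_t s_t(z')/U\le D/\delta$.

For the other condition in the definition of order, we check that every divisor $q$ of a slot of $t$ is at most $2P_t/\delta^2$.

- An initial slot of a light unit has $q=n_t(x)\le P_t$.
- A slot supplied by an offer has $q=k\le2P_t/\delta$, by (5).
- If $t$ was heavy initially, then $q=U\le n_t(x_0)/\delta\le P_t/\delta$.
- If $t$ became heavy later, its successful offers supplied more than $\delta U$ slots. Their values of $k$ therefore total more than $\delta U$. They belong to distinct rounds, so (5) gives $P_t\ge\delta^2U/2$.

Since $P_t\le2(N+2)\,n_t(x')$, it follows that

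$$
\sum_t\frac{s_t(z')}{n_t(x')}\le\frac{4(N+2)}{\delta^2}\cdot\frac D\delta\le\frac{96(1+\ln R)}{\delta^4}\,D .
$$

So $(x',z')$ has the stated order. □
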